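\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{Selectivity of Stable Algebraic Neural Networks\\ Uniformly over Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability constants of an algebraic neural network (AlgNN) are defined in its algebra of filters, without reference to a representation. Its nonlinearities are credited with making it more selective than a linear filter with the same constants. We determine how much of this advantage is also independent of the representation. For algebras with one generator, we measure selectivity by the margin with which signals are separated according to their power spectra, over all self-adjoint shifts of a large dimension. For two spectra, no network improves on the best linear filter bank by more than an absolute constant factor, whatever its depth, width and Lipschitz nonlinearities. For two classes of spectra, if some network has margin $M$, then an explicit linear bank has margin of order at least $M/\log(4/M)$. The logarithm is necessary: two layers can gain this factor over every network with one layer.
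\end{abstract}

\section{Introduction}

Filters that tolerate relative perturbations of their shift operator must vary slowly at high frequencies, and this limits what they can tell apart. The usual account of convolutional networks is that nonlinearities lift this limitation by moving information to low frequencies, both in Euclidean domains~\cite{mallat,anden} and on graphs~\cite{gama}. Parada-Mayorga and Ribeiro~\cite{source} formulate stability at the level of the algebra, for all of its representations at once. After their Theorem~3 they attribute arbitrarily high selectivity to the maps between layers, and in~\cite{journal} they describe the resulting advantage of networks over filters as an algebraic property. This raises a question. \emph{If selectivity, like stability, has to hold in every representation, how much of the advantage remains?}

The closest results that we know do not compare margins under a stability constraint. Pfrommer, Gama and Ribeiro~\cite{pfrommer} show that, on a fixed graph, one nonlinear layer can shrink the set of signal pairs that a stable bank fails to discriminate. Lin, Talmon and Levie~\cite{lin} observe that two signals separated by their nonlinear spectral filters are also separated by band-pass filters and energy pooling, with no restriction on the slopes of the filters. There are also reductions for algorithms that interact with a randomly rotated matrix. Those based on message passing~\cite{fan,liuma} treat entrywise nonlinearities and a fixed number of steps. The reduction to block Krylov methods in~\cite{chewi} limits the number of matrix-vector products. A stability constraint limits neither the depth nor the number of products.

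We show that for algebras with a single generator the remaining advantage is at most logarithmic, and that the logarithm is attained. The representation generated by a signal is described by the power spectrum of that signal, so the problem is to separate power spectra. For two spectra, linear banks are optimal up to an absolute constant (Theorem~\ref{thm:pair}). For two classes, a multiresolution bank that is not adapted to the classes is optimal up to the logarithm of the inverse margin (Corollary~\ref{cor:class}). A second layer can gain this logarithm by using one part of the signal to choose a filter for another part (Theorem~\ref{thm:sharp}). The upper bounds rest on two facts. A single rotation makes two spectra look alike to all stable banks simultaneously. Moreover, on a randomly placed subspace, the hidden states of any stable network are close to outputs of stable linear banks.

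Sections~\ref{sec:asm} and~\ref{sec:algnn} set up signal models and networks, and Section~\ref{sec:tasks} defines the separation problem. The results and their proofs occupy Section~\ref{sec:results}, first for filters and then for networks. Section~\ref{sec:conc} concludes.

\section{Algebraic Signal Models}\label{sec:asm}

In a signal model $(\mathcal A,\mathcal M,\rho)$, an algebra of filters $\mathcal A$ acts on a space of signals $\mathcal M$ through a homomorphism $\rho$~\cite{asp}. When $\mathcal A$ has one generator, $\rho$ is determined by the image $S$ of that generator, called the shift. We take $\mathcal M=\R^n$ and $S$ symmetric, with spectral projections $E_\lambda$.

A signal with $F$ features is an element of $\R^n\otimes\R^F$ with the Euclidean norm. A matrix that acts on the first factor is understood to act on each feature separately. A filter with frequency response $p:\R\to\R^{F'\times F}$ is realized as
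\[
p(S)=\sum_\lambda E_\lambda\otimes p(\lambda),
\]
and the values $p(\lambda)$ are measured in operator norm. We allow all Lipschitz responses. Each of them agrees with a polynomial on the eigenvalues of a given shift.

The \emph{power spectrum} of $x\in\R^n$ is the measure
\[
\mu_{x,S}=\sum_\lambda\|E_\lambda x\|^2\,\delta_\lambda ,
\]
and we say that $(x,S)$ \emph{realizes} it. Two signals have the same power spectrum exactly when there is an isometric isomorphism between the representations that they generate which carries one signal to the other. Throughout, a \emph{spectrum} is a finitely supported probability measure on $\R$.

\section{Algebraic Neural Networks}\label{sec:algnn}

An AlgNN with $L$ layers computes
\[
x_0=x,\qquad x_\ell=\sigma_\ell\big(p_\ell(S)x_{\ell-1}\big),\qquad \Phi(x,S)=x_L .
\]
The numbers of features are arbitrary, and the output may lie in any Euclidean space. As in the theorems of~\cite{source}, the map $\sigma_\ell$, which combines activation and pooling, is only assumed to be $C_\ell$-Lipschitz with $\sigma_\ell(0)=0$. It may mix all nodes and features, but it does not depend on $S$. The filters are bounded, Lipschitz and integral Lipschitz: for almost every $\lambda$,
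\[
\|p_\ell(\lambda)\|\le B_\ell,\qquad \|p_\ell'(\lambda)\|\le L_0^{(\ell)},\qquad \|\lambda p_\ell'(\lambda)\|\le L_1^{(\ell)} .
\]
For a perturbation common to all layers, the bound in~\cite[Theorem~4]{source} depends on the network through the gain $\prod_\ell B_\ell C_\ell$ and the two sums $\sum_\ell L_i^{(\ell)}/B_\ell$, $i=0,1$. We compare architectures with the same values of these quantities. This is our only use of that bound. After dividing the output by the gain and rescaling the layers, we may take $B_\ell=C_\ell=1$.

\begin{definition}
Fix $L_0,L_1>0$. A network is \emph{admissible} if $B_\ell=C_\ell=1$ for all $\ell$, $\sum_\ell L_0^{(\ell)}\le L_0$ and $\sum_\ell L_1^{(\ell)}\le L_1$.
\end{definition}

The increasing bijection $\theta(\lambda)=\int_0^\lambda\min\{L_0,L_1/|t|\}\,dt$ of $\R$ merges the two constraints. Replacing $S$ by $\theta(S)$ and $p_\ell$ by $p_\ell\circ\theta^{-1}$ leaves all outputs unchanged, so \emph{from now on we measure frequency on the scale $\theta$}. Let $t_\ell$ be the Lipschitz constant of $p_\ell$ on this scale. Then $t_\ell\le\max_i L_i^{(\ell)}/L_i$, and conversely one may take $L_i^{(\ell)}=t_\ell L_i$. Hence, when $B_\ell=C_\ell=1$,
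\begin{equation}\label{eq:budget}
\sum_\ell t_\ell\le1\quad\Longrightarrow\quad\text{admissible}\quad\Longrightarrow\quad\sum_\ell t_\ell\le2 .
\end{equation}
With one layer, admissibility is equivalent to $t_1\le1$.

\section{Separation Tasks in Algebraic Signal Models}\label{sec:tasks}

Selectivity that belongs to the algebra should separate two spectra however they are realized.

\begin{definition}
A \emph{task} is a pair $(\mathcal C,\mathcal C')$ of finite nonempty sets of spectra. The \emph{margin} of a network $\Phi$ on $\R^n$ for this task is
\[
\inf\big\{\|\Phi(x,S)-\Phi(x',S')\|:\ \mu_{x,S}\in\mathcal C,\ \mu_{x',S'}\in\mathcal C'\big\}.
\]
We always take $n$ large enough for every spectrum of the task to be realized.
\end{definition}

The margin is the largest gap between the two classes that a $1$-Lipschitz readout can produce. The network may be designed for the task and for the dimension $n$. An admissible network satisfies $\|x_\ell\|\le\|x\|$, so its margin is at most $2$.

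\section{Selectivity Results}\label{sec:results}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. In particular, no constant depends on $L_0$, $L_1$, the depth or the width.

\subsection{Characterizing Filter Banks}

A \emph{bank} is a $1$-Lipschitz function $q=(q_i):\R\to\R^F$ with $\|q(\lambda)\|\le1$. The admissible networks with one layer are thus the maps $\sigma(q(S)x)$. A $1$-Lipschitz map from a finite subset of $\R$ into the unit ball of a Hilbert space can also be regarded as a bank. Indeed, its values span a finite-dimensional space, and we can interpolate linearly and extend by constants.

For finitely supported positive measures $\mu,\nu$, write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and set
\[
D_q(\mu,\nu)=\Big(\sum_i\big(\|q_i\|_\mu-\|q_i\|_\nu\big)^2\Big)^{1/2},\qquad D(\mu,\nu)=\sup_{q\text{ a bank}}D_q(\mu,\nu).
\]
\emph{Energy pooling}, which replaces each feature by its norm, is $1$-Lipschitz, and $\|q_i(S)x\|=\|q_i\|_{\mu_{x,S}}$. All realizations of $\mu$ and $\nu$ therefore satisfy
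\begin{equation}\label{eq:easy}
\|q(S)x-q(S')x'\|\ge D_q(\mu,\nu).
\end{equation}
So a bank has margin at least $\min D_q(\mu,\nu)$, the minimum being over $\mathcal C\times\mathcal C'$, with or without energy pooling. We also need a dual quantity:
\[
R_q(\mu,\nu)=\sup\Big\{\int\langle q,Hq\rangle\,d(\nu-\mu):\ H=H^{\top},\ \int\|Hq\|^2\,d(\mu+\nu)\le1\Big\}.
\]

\begin{lemma}\label{lem:R}
Every bank satisfies $D_q(\mu,\nu)\le R_q(\mu,\nu)\le\sqrt2\,D(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $s_i=\|q_i\|_\mu$ and $s_i'=\|q_i\|_\nu$. Take $H=\diag\big((s_i'-s_i)/(s_i'+s_i)\big)$, with $0/0=0$. The first integral in the definition of $R_q$ then equals $D_q^2$ and the second is at most $D_q^2$. Hence $D_q\le R_q$.

An orthogonal transformation of a bank is a bank, so for the upper bound we may assume $H=\diag(h_i)$. Then
\[
\sum_i h_i(s_i'^2-s_i^2)\le D_q\Big(\sum_ih_i^2(s_i+s_i')^2\Big)^{1/2}\le\sqrt2\,D .\qedhere
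\]
\end{proof}

To localize in frequency we use the quadratic B-spline $\varphi$. It equals $t^2/2$ on $[0,1]$, $\frac12+(t-1)(2-t)$ on $[1,2]$, $(3-t)^2/2$ on $[2,3]$, and zero elsewhere. It satisfies $|(\sqrt\varphi)'|^2\le\frac12$ and $\varphi(t)=\frac14\sum_{k=0}^3\binom3k\varphi(2t-k)$. For integers $j\ge0$ and $m$, put $\varphi_{j,m}(\lambda)=\varphi(2^j\lambda-m)$ and $\chi_{j,m}=\sqrt{\varphi_{j,m}}$. Then
\begin{equation}\label{eq:spline}
\sum_m\varphi_{j,m}=1,\qquad \sum_m|\chi_{j,m}'|^2\le\tfrac32\,4^j,\qquad \varphi_{j-1,i}=\sum_m\pi_{im}\varphi_{j,m},
\end{equation}
where $\pi_{im}\ge0$ and $\sum_i\pi_{im}=1$. The \emph{multiresolution bank} is
\[
w^J=\frac1{\sqrt{2(J+1)}}\big(2^{-j}\chi_{j,m}\big)_{0\le j\le J,\ m}\,,
\]
where we keep the finitely many filters that meet a bounded band containing the spectra under discussion. It is a bank by~\eqref{eq:spline}.

\subsection{Selectivity of Algebraic Filters}

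The first theorem is a converse to~\eqref{eq:easy}. Part (i) is a variant of the classical relation between Procrustes distance, Bures distance and optimal measurements~\cite{uhlmann,fuchs,harvey}. Part (ii) provides one rotation that serves all banks.

\begin{theorem}\label{thm:dual}
Let $\mu,\nu$ be positive measures such that $\mu+\nu$ has support $\{\lambda_1,\dots,\lambda_K\}$. Put $\Lambda=\diag(\lambda_k)$, $a_k=\mu(\{\lambda_k\})^{1/2}$ and $b_k=\nu(\{\lambda_k\})^{1/2}$.
\begin{enumerate}
\item[(i)] For every bank $q$ there is an orthogonal $U$ with $\|q(\Lambda)b-Uq(\Lambda)a\|\le R_q(\mu,\nu)$.
\item[(ii)] There is an orthogonal $U$ such that $\|q(\Lambda)b-Uq(\Lambda)a\|\le\sqrt2\,D(\mu,\nu)$ for every bank $q$.
\end{enumerate}
The left side is $\|q(S)x-q(S')x'\|$ for the realizations $(x,S)=(a,\Lambda)$ of $\mu$ and $(x',S')=(U^\top b,U^\top\Lambda U)$ of $\nu$.
\end{theorem}

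\begin{proof}
View $Y=q(\Lambda)(a+b)$ and $Z=q(\Lambda)(b-a)$ as $K\times F$ matrices with the Frobenius norm. If $A$ is skew-symmetric, then $U=(I-A)^{-1}(I+A)$ is orthogonal, $(I-A)^{-1}$ is a contraction, and
\[
q(\Lambda)b-Uq(\Lambda)a=(I-A)^{-1}(Z-AY).
\]
It suffices to bound $\|Z-AY\|$.

(i) Let $A$ minimize this norm and put $W=Z-AY$. Then $W$ is orthogonal to $A'Y$ for every skew-symmetric $A'$, which means that $WY^\top$ is symmetric. Each row of $Z$ is a multiple of the corresponding row of $Y$, so the rows of $W$ lie in the row space of $Y$. With $Y^+$ the pseudoinverse, this says $W=WY^\top(Y^+)^\top$. The matrix $H=Y^+(YW^\top)(Y^+)^\top$ is therefore symmetric and satisfies $YH=W$. It follows that
\[
\|W\|^2=\langle Z,W\rangle=\int\langle q,Hq\rangle\,d(\nu-\mu)
\]
and also
\[
\|W\|^2=\sum_k(a_k+b_k)^2\|Hq(\lambda_k)\|^2\ge\int\|Hq\|^2\,d(\mu+\nu).
\]
Thus $\|W\|^2\le R_q\|W\|$.

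(ii) Let $G=(\langle q(\lambda_k),q(\lambda_l)\rangle)_{k,l}$ and $P_A=\diag(b-a)-A\diag(a+b)$. Then
\[
\|Z-AY\|^2=\operatorname{tr}(P_AGP_A^\top),
\]
which is continuous, convex in $A$ and linear in $G$. The Gram matrices of banks form the compact convex set
\[
\{G\succeq0:\ G_{kk}\le1,\ G_{kk}+G_{ll}-2G_{kl}\le(\lambda_k-\lambda_l)^2\}.
\]
Under these conditions the minimax theorem~\cite{sion} gives $\inf_A\max_G=\max_G\inf_A$. The right side is at most $2D^2$, by the proof of (i) and Lemma~\ref{lem:R}. The infimum on the left is attained: the bank with $q(\lambda_k)=ce_k$ and $c>0$ small has $Y$ invertible, so the maximum tends to infinity with $\|A\|$.
\end{proof}

The bank that attains $D(\mu,\nu)$ depends on both spectra. The next theorem bounds the cost of using $w^J$ instead. Its proof adapts the dyadic estimates for transport distances (see, e.g.,~\cite{weed}) to functions with a pointwise gradient in the sense of Haj\l asz~\cite{hajlasz}.

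\begin{theorem}\label{thm:fixed}
For all spectra $\mu,\nu$ and all $J\ge0$,
\[
D(\mu,\nu)\le17(J+1)\,D_{w^J}(\mu,\nu)+6\cdot2^{-J}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:R} it suffices to bound $R_q$ for each bank $q$. Let $\omega=\mu+\nu$, let $H$ be symmetric, and put $f=\langle q,Hq\rangle$ and $g=\|Hq\|$, where $\int g^2d\omega\le1$. Then $|f|\le g$ and
\[
|f(s)-f(t)|=|\langle q(s)-q(t),Hq(s)+Hq(t)\rangle|\le|s-t|\,(g(s)+g(t)).
\]
Write $\omega(\varphi_{j,m})=\int\varphi_{j,m}\,d\omega$. Let $c_{j,m}$ be the mean of $f$ under the measure $\varphi_{j,m}\omega$, or zero if this measure vanishes. A variance is half the mean square difference of two independent samples, and the support of $\varphi_{j,m}$ has length $3\cdot2^{-j}$. Therefore
\[
\Sigma_j:=\sum_m\int(f-c_{j,m})^2\varphi_{j,m}\,d\omega\le18\cdot4^{-j}\sum_m\int g^2\varphi_{j,m}\,d\omega\le18\cdot4^{-j}.
\]
Put $f_j=\sum_mc_{j,m}\varphi_{j,m}$ and $f_{-1}=0$. Jensen's inequality gives $\|f-f_J\|_\omega^2\le\Sigma_J$, so $\int|f-f_J|\,d\omega\le6\cdot2^{-J}$.

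By~\eqref{eq:spline}, $f_j-f_{j-1}=\sum_mb_{j,m}\varphi_{j,m}$, where $b_{0,m}=c_{0,m}$ and $b_{j,m}=\sum_i\pi_{im}(c_{j,m}-c_{j-1,i})$ for $j\ge1$. For $j\ge1$, Jensen's inequality gives
\[
\sum_mb_{j,m}^2\,\omega(\varphi_{j,m})\le\sum_{i,m}\pi_{im}\int(f-c_{j-1,i})^2\varphi_{j,m}\,d\omega=\Sigma_{j-1}\le72\cdot4^{-j}.
\]
For $j=0$ the left side is at most $\int f^2d\omega\le1$. Let $h_j^2=\sum_m(\|\chi_{j,m}\|_\mu-\|\chi_{j,m}\|_\nu)^2$. Factoring differences of squares and applying Cauchy--Schwarz,
\[
\Big|\int(f_j-f_{j-1})\,d(\nu-\mu)\Big|\le h_j\Big(2\sum_mb_{j,m}^2\,\omega(\varphi_{j,m})\Big)^{1/2}\le12\cdot2^{-j}h_j .
\]
Sum over $j\le J$ and use $\sum_j2^{-j}h_j\le\big((J+1)\sum_j4^{-j}h_j^2\big)^{1/2}=\sqrt2\,(J+1)D_{w^J}$.
\end{proof}

\subsection{Selectivity of Algebraic Neural Networks}

To pass from filters to networks we place a small representation at random inside a large one. Fix a finite set of integers $m$, which label \emph{blocks}, and mutually orthogonal subspaces $\mathcal M_m\subset\R^n$ of dimension $N$. Let $K_m\le N/2$, and let $V_m:\R^{K_m}\to\mathcal M_m$ be independent, uniformly distributed linear isometries. Let $V=\bigoplus_mV_m$, with columns $v_k$, and let $\Pi_m$ project onto the orthogonal complement of the range of $V_m$ in $\mathcal M_m$.

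A \emph{datum} $(y,T)$ consists of a vector $y\in\bigoplus_m\R^{K_m}$ with $\|y\|\le1$ and a symmetric matrix $T=\bigoplus_mT_m$, where $T_m$ has its eigenvalues in $[m,m+3]$. It defines the random input
\[
x=Vy,\qquad S=VTV^\top+\sum_mm\,\Pi_m ,
\]
which always realizes $\mu_{y,T}$. For a random vector $z$ we write $\|z\|_2=(\E\|z\|^2)^{1/2}$, and we put $\eta=N^{-1/2}$.

Run an admissible network on two data $(y,T)$ and $(y',T')$ with the same $V$, and call the states $x_\ell$ and $x'_\ell$. We have $p(S)-p(S')=V(p(T)-p(T'))V^\top$ for every filter $p$, and
\[
\|x_\ell-x_\ell'\|\le\|x_{\ell-1}-x_{\ell-1}'\|+\|(p_\ell(S)-p_\ell(S'))x_{\ell-1}\| .
\]
Summing over the layers gives
\begin{equation}\label{eq:hybrid}
\max_\ell\|x_\ell-x_\ell'\|_2\le\|y-y'\|+\sum_{\ell=1}^L\big\|(p_\ell(T)-p_\ell(T'))V^\top x_{\ell-1}\big\|_2 .
\end{equation}
Only the part $V^\top x_{\ell-1}$ of the state enters this bound. We now show that this part is nearly the output of a linear bank. The first step is a form of the hybrid argument of~\cite{bbbv}.

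\begin{lemma}\label{lem:lin}
Run an admissible network on a datum with $T=\diag(\lambda_k)$ and $y=(a_k)$, $a_k\ge0$. Fix $\ell\ge0$ and a block $m$, and let $\mathcal H$ be the Hilbert space of square-integrable random feature vectors of layer $\ell$. There is a $4$-Lipschitz function $\zeta$ from $\R$ into the unit ball of $\mathcal H$ such that
\[
\|v_k^\top x_\ell-a_k\zeta(\lambda_k)\|_2\le810\,\eta\qquad\text{for all $k$ in block $m$.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: size.} We show that, for every datum of this form, every layer $\ell$ and every index $k$,
\begin{equation}\label{eq:size}
\|v_k^\top x_\ell\|_2\le a_k+10\eta .
\end{equation}
Let $k$ lie in block $m$, and let $x^0_\ell$ be the states obtained when $a_k$ is replaced by $0$ and $\lambda_k$ by $m$. The modified input is a function of the columns other than $v_k$. Given those columns, $v_k$ is uniform on the unit sphere of a space of dimension at least $N/2$. Since $\|x_\ell^0\|\le1$, we get $\|v_k^\top x_\ell^0\|_2\le\sqrt2\,\eta$ for all $\ell$. Apply~\eqref{eq:hybrid} with the modified datum as $(y,T)$. Since $|\lambda_k-m|\le3$ and $\sum t_\ell\le2$, it gives $\|x_\ell-x_\ell^0\|_2\le a_k+6\sqrt2\,\eta$. This proves~\eqref{eq:size}.

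\emph{Step 2: regularity.} For $a_k>0$ put $\xi_k=v_k^\top x_\ell/a_k\in\mathcal H$. Let $k\ne l$ lie in block $m$ with $0<a_l\le a_k$, and let $x'_\ell$ be the state obtained when $\lambda_l$ is replaced by $\lambda_k$. By~\eqref{eq:hybrid} and~\eqref{eq:size},
\[
\|x_\ell-x_\ell'\|_2\le2|\lambda_k-\lambda_l|(a_l+10\eta)\le2|\lambda_k-\lambda_l|a_l+60\eta .
\]
With $c=(a_k^2+a_l^2)^{1/2}$, replace the columns $v_k$ and $v_l$ by
\[
(a_kv_k+a_lv_l)/c\qquad\text{and}\qquad u=(a_kv_l-a_lv_k)/c .
\]
This rotation preserves the law of $V$. The two columns have the same frequency in the primed input, so in the new columns that input comes from the same diagonal matrix, with amplitudes $c$ and $0$ in positions $k$ and $l$. Hence~\eqref{eq:size} gives $\|u^\top x_\ell'\|_2\le10\eta$. On the other hand $u^\top x_\ell=a_ka_l(\xi_l-\xi_k)/c$, and $c\le\sqrt2\,a_k$. We conclude that
\begin{equation}\label{eq:reg}
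\|\xi_k-\xi_l\|_2\le\frac{\sqrt2}{a_l}\big(2|\lambda_k-\lambda_l|a_l+70\eta\big)\le3|\lambda_k-\lambda_l|+\frac{100\eta}{a_l}.
\end{equation}

\emph{Step 3: interpolation.} Go through the indices of block $m$ with positive amplitude, in order of decreasing amplitude. Keep $l$ if $|\lambda_l-\lambda_k|\ge100\eta/a_l$ for every $k$ kept earlier. By~\eqref{eq:reg}, the map $\lambda_k\mapsto\xi_k$ is $4$-Lipschitz on the kept indices. Extend it to a $4$-Lipschitz map $\xi:\R\to\mathcal H$ by linear interpolation, taking $\xi=0$ if there are no such indices.

If $l$ was discarded, an earlier kept index $k$ has $|\lambda_l-\lambda_k|<100\eta/a_l$. Then~\eqref{eq:reg} gives $\|\xi(\lambda_l)-\xi_l\|_2\le800\eta/a_l$. By~\eqref{eq:size}, each $\xi_l$ is within $10\eta/a_l$ of the unit ball. So $\xi$ followed by the nearest-point projection onto that ball is the required $\zeta$. Indices with $a_k=0$ are covered directly by~\eqref{eq:size}.
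\end{proof}

The function $\zeta$ depends on the network, the layer and the input. This causes no loss, because the rotation in Theorem~\ref{thm:dual}(ii) works for all banks.

\begin{theorem}\label{thm:pair}
Let $\mu,\nu$ be spectra whose supports together contain $K$ points, and let $n\ge K$. For the task $(\{\mu\},\{\nu\})$, every admissible network on $\R^n$ has margin
\[
\lesssim\ D(\mu,\nu)+\frac K{\sqrt n}.
\]
Linear banks achieve every margin smaller than $D(\mu,\nu)$, in every dimension.
\end{theorem}

\begin{proof}
The last statement is~\eqref{eq:easy}. Margins are at most $2$, so for the first we may assume $n\ge6K^2$. Then $N=\lfloor n/(3K)\rfloor$ satisfies $N\ge2K$ and $\eta^2\le6K/n$.

Let $\mu_m=\varphi_{0,m}\mu$ and $\nu_m=\varphi_{0,m}\nu$. The blocks are the integers $m$ for which $\mu_m+\nu_m\neq0$, and $K_m\le K$ is the number of atoms of this measure. We have $\sum_mK_m\le3K$, so the subspaces $\mathcal M_m$ fit in $\R^n$.

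Put $d_m=D(\mu_m,\nu_m)$. Given banks $q^m$, let $Q=(\chi_{0,m}q^m)_m$. Then $Q/3$ is a bank by~\eqref{eq:spline}, and $D_Q(\mu,\nu)^2=\sum_mD_{q^m}(\mu_m,\nu_m)^2$. Hence
\begin{equation}\label{eq:blocks}
\Big(\sum_md_m^2\Big)^{1/2}\le3D(\mu,\nu).
\end{equation}
Apply Theorem~\ref{thm:dual}(ii) to $\mu_m,\nu_m$, obtaining $\Lambda_m,a^m,b^m,U_m$. The data
\[
(y,T)=\bigoplus_m(a^m,\Lambda_m),\qquad (y',T')=\bigoplus_m(U_m^\top b^m,\,U_m^\top\Lambda_mU_m)
\]
realize $\mu$ and $\nu$. The bank $q=1$ and~\eqref{eq:blocks} give $\|y-y'\|\le3\sqrt2\,D(\mu,\nu)$.

It remains to bound the sum in~\eqref{eq:hybrid}. Fix a layer $\ell$ with $t_\ell>0$ and a block $m$, and drop the block index from $\Lambda,a,b,U$. On $[m,m+3]$ write $p_\ell=p_\ell(m)+t_\ell\psi$, where $\psi$ is $1$-Lipschitz and $\|\psi\|\le3$. The constant term cancels, so block $m$ of the $\ell$th summand is
\[
t_\ell\big(\psi(\Lambda)-U^\top\psi(\Lambda)U\big)V_m^\top x_{\ell-1}.
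\]
By Lemma~\ref{lem:lin} we can replace $V_m^\top x_{\ell-1}$ by $\zeta(\Lambda)a$, with an error $\lesssim t_\ell\eta\sqrt{K_m}$. Next,
\[
U\big(\psi(\Lambda)-U^\top\psi(\Lambda)U\big)\zeta(\Lambda)a
=\big[U(\psi\zeta)(\Lambda)a-(\psi\zeta)(\Lambda)b\big]+\psi(\Lambda)\big[\zeta(\Lambda)b-U\zeta(\Lambda)a\big].
\]
On the eigenvalues of $\Lambda$, both $\psi\zeta/13$ and $\zeta/4$ are banks with values in a Hilbert space of random vectors. The matrix $U$ is not random, so Theorem~\ref{thm:dual}(ii) applies to them. It bounds the $\|\cdot\|_2$ norm of the right side by $(13+3\cdot4)\sqrt2\,d_m$.

Add the squares over the blocks and use~\eqref{eq:blocks}. Then add over the layers and use~\eqref{eq:budget}. The result is
\begin{equation}\label{eq:rms}
\|\Phi(x,S)-\Phi(x',S')\|_2\lesssim D(\mu,\nu)+\eta\sqrt K\lesssim D(\mu,\nu)+K/\sqrt n .
\end{equation}
For some value of $V$ the distance is at most its root mean square.
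\end{proof}

Combining this with Theorem~\ref{thm:fixed} handles classes that contain any number of spectra.

\begin{corollary}\label{cor:class}
There are absolute constants $C,c>0$ with the following property. Consider a task whose spectra have at most $K$ atoms each. Suppose that an admissible network on $\R^n$ has margin at least $M>0$, and that $n\ge CK^2/M^2$. Then, for some $J$ that depends only on $M$, the linear bank $w^J$ has margin at least
\[
\frac{cM}{\log(4/M)}
\]
in every dimension.
\end{corollary}

\begin{proof}
For $C$ large, Theorem~\ref{thm:pair} gives $D(\mu,\nu)\ge c_0M$ for all $\mu\in\mathcal C$ and $\nu\in\mathcal C'$, with $c_0>0$ absolute. Take the least $J\ge0$ with $6\cdot2^{-J}\le c_0M/2$. Then $J+1\lesssim\log(4/M)$, and Theorem~\ref{thm:fixed} gives $D_{w^J}(\mu,\nu)\ge c_0M/(34(J+1))$.
\end{proof}

Our last theorem shows that the logarithm cannot be removed, even if the bank is designed for the task and followed by an arbitrary $1$-Lipschitz map.

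\begin{theorem}\label{thm:sharp}
For every $J\ge1$ there is a task whose spectra have $2^J+1$ atoms each and such that, for all $n>2^J$:
\begin{enumerate}
\item[(i)] some admissible network with two layers has margin at least $M=J4^{-J}/46$;
\item[(ii)] every admissible network with one layer has margin $\lesssim4^{-J}\lesssim M/\log(4/M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The task.} Put $r_j=4^{-j}$ and $\alpha=r_J/2$. In this proof $\E$ denotes the average over $\varepsilon\in\{\pm1\}^J$, and $\varepsilon_{<j}=(\varepsilon_1,\dots,\varepsilon_{j-1})$. There are $2^J-1$ sign words $v$ of length less than $J$. Let $\kappa=(\kappa_v)$ range over the rows of a Hadamard matrix of order $2^J$ with one column deleted. Thus $\kappa_v=\pm1$, and the average of $\kappa_v\kappa_{v'}$ over $\kappa$ is zero for $v\ne v'$.

For $s\in[0,1]$ define
\[
\lambda_s(\varepsilon)=s+\sum_{j=1}^J\varepsilon_jr_j,\qquad u_\kappa(\varepsilon)=\alpha\sum_{j=1}^J\frac{\kappa_{\varepsilon_{<j}}\varepsilon_j}{r_j}.
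\]
Then $|u_\kappa|\le2/3$ and $\E u_\kappa=0$. Let $\mu^\pm_{s,\kappa}$ give mass $2^{-J}(1\pm u_\kappa(\varepsilon))/2$ to the point $\lambda_s(\varepsilon)$. These measures have total mass $1/2$ and are supported in $[-1,2]$. Number the pairs $(s,\kappa)$ with $s\in\alpha\mathbb Z\cap[0,1]$ as $i=1,2,\dots$, and take
\[
\mathcal C=\{\mu_i^++\tfrac12\delta_{5i}\}_i,\qquad \mathcal C'=\{\mu_i^-+\tfrac12\delta_{5i}\}_i .
\]
The pilot tone at $5i$ identifies the pair $(s,\kappa)$ and says nothing about the class.

\emph{Proof of (i).} The filters of the first layer are
\[
\tfrac12\big(1-\operatorname{dist}(\lambda,[-1,2])\big)_+\qquad\text{and}\qquad\tfrac12(1-|\lambda-5i|)_+\quad(i\ge1).
\]
Their supports are disjoint, so $t_1=1/2$. Call their outputs $z^0$ and $z^i$. Let $\sigma_1$ be the projection onto the unit ball followed by the gate $z\mapsto(\|z^i\|\,z^0)_{i\ge1}$, which is similar to the channel gates of~\cite{senet}. The gate is $z^0\otimes e$ with $e=(\|z^i\|)_{i\ge1}$. The map $(z^0,e)\mapsto z^0\otimes e$ has derivative of norm at most $(\|z^0\|^2+\|e\|^2)^{1/2}$, so $\sigma_1$ is $1$-Lipschitz. On an input with pilot $i$, this layer places the component of $x$ with frequencies in $[-1,2]$ in feature $i$, multiplied by $1/(4\sqrt2)$. All other features are zero.

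For $i=(s,\kappa)$ define $f_i(\lambda_s(\varepsilon))=\sum_j\kappa_{\varepsilon_{<j}}\varepsilon_jr_j$. If two sign vectors first differ in position $j$, their frequencies differ by at least $4r_j/3$ and the values of $f_i$ differ by at most $8r_j/3$. So $f_i$ extends to a $2$-Lipschitz function with $|f_i|\le1/3$. The second layer applies $\diag((1+f_i)/4)$ and then energy pooling. Here $t_2\le1/2$, and the network is admissible by~\eqref{eq:budget}. On every realization of $\mu_i^\pm+\frac12\delta_{5i}$ its output is
\[
\frac{\|1+f_i\|_{\mu_i^\pm}}{16\sqrt2}\;e_i ,
\]
where $e_i$ is the $i$th coordinate vector. The variables $\kappa_{\varepsilon_{<j}}\varepsilon_j$ are independent uniform signs. Hence $\E[f_iu_\kappa]=\alpha J$ and $\E[f_i^2u_\kappa]=0$, and
\[
\|1+f_i\|_{\mu_i^+}^2-\|1+f_i\|_{\mu_i^-}^2=\E[(1+f_i)^2u_\kappa]=2\alpha J .
\]
Both norms lie in $[\sqrt2/3,1]$, so they differ by at least $\alpha J$. Outputs with different pilots are orthogonal, and $\alpha J\le1/8<\sqrt2/3$. The margin is therefore at least $\alpha J/(16\sqrt2)\ge J4^{-J}/46$.

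\emph{Proof of (ii).} Fix a bank $q$. We shall prove
\begin{equation}\label{eq:avg}
\int_0^1\operatorname*{avg}_\kappa R_q(\mu^-_{s,\kappa},\mu^+_{s,\kappa})^2\,ds\lesssim\alpha^2 .
\end{equation}
Given this, Theorem~\ref{thm:dual}(i) yields a pair $(s,\kappa)$ and realizations of $\mu^\pm_{s,\kappa}$ in dimension $2^J$ whose outputs under $q$ are at distance $\lesssim\alpha$. Adding a multiple of the identity to both shifts moves $s$ to the grid and changes each output by at most $\alpha$. Append the same pilot coordinate to both realizations and pad with zeros. This leaves the distance unchanged, and no $1$-Lipschitz map $\sigma$ can increase it. So~\eqref{eq:avg} implies (ii).

Fix $s$ for the moment and write $q$ for the random vector $q(\lambda_s(\varepsilon))$. Give symmetric matrices the Euclidean seminorm $|H|=(\E\|Hq\|^2)^{1/2}$, and let $\|\cdot\|_*$ be the dual norm. For a word $v$ of length $j-1$, let $1_v$ be the indicator of $\varepsilon_{<j}=v$ and put
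\[
\Gamma_v(H)=r_j^{-1}\,\E\big[1_v\,\varepsilon_j\langle q,Hq\rangle\big].
\]
These functionals vanish when $|H|=0$, and $R_q=\alpha\|\sum_v\kappa_v\Gamma_v\|_*$. By orthogonality of the signs,
\begin{equation}\label{eq:orth}
\operatorname*{avg}_\kappa R_q^2=\alpha^2\sum_v\|\Gamma_v\|_*^2 .
\end{equation}

Let $q^{j,\pm}$ be $q$ with $\varepsilon_j$ set to $\pm1$, and define
\[
G_j=\frac{q^{j,+}-q^{j,-}}{2r_j},\qquad \bar G_j=\E[G_j\mid\varepsilon_{<j}],\qquad Q_j=\E[q\mid\varepsilon_1,\dots,\varepsilon_j].
\]
Then $Q_j-Q_{j-1}=\varepsilon_jr_j\bar G_j$. Put $\bar G_0=0$ and $\beta_j=\|\bar G_j-\bar G_{j-1}\|$. Averaging over $\varepsilon_j$ and using the symmetry of $H$, we get
\begin{equation}\label{eq:split}
\tfrac12\Gamma_v(H)=\E[1_v\langle G_j,Hq\rangle]=\E[1_v\langle G_j-\bar G_j,Hq\rangle]+2^{1-j}\tau_j(v),
\end{equation}
where $\tau_j=\langle\bar G_j,HQ_{j-1}\rangle$ is a function of $\varepsilon_{<j}$.

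We next bound $\tau_j$ when $|H|\le1$. Each value of $(\varepsilon_1,\dots,\varepsilon_k)$ has probability $2^{-k}$, so $\|HQ_k\|\le2^{k/2}$. Since $r_k\bar G_k$ is half the difference of two values of $Q_k$, we also have $\|H\bar G_k\|\le2^{k/2}/r_k$. Put $\gamma_k=\langle\bar G_k,H\bar G_k\rangle$. Then $\gamma_0=0$, $|\tau_1|\le\beta_1$, and
\begin{align*}
|\gamma_k-\gamma_{k-1}|&=|\langle\bar G_k-\bar G_{k-1},H(\bar G_k+\bar G_{k-1})\rangle|\le2\beta_k2^{k/2}/r_k,\\
|\tau_{k+1}-\tau_k|&=|\langle\bar G_{k+1}-\bar G_k,HQ_k\rangle+\varepsilon_kr_k\gamma_k|\le\beta_{k+1}2^{k/2}+r_k|\gamma_k| .
\end{align*}
The first line gives $\sum_{k<j}r_k|\gamma_k|\le\frac83\sum_{k<j}\beta_k2^{k/2}$. The second then gives $|\tau_j|\le4\sum_{k\le j}\beta_k2^{k/2}$. Insert this in~\eqref{eq:split} and apply Cauchy--Schwarz to the other term:
\[
\|\Gamma_v\|_*^2\lesssim\E\Big[1_v\Big(\|G_j-\bar G_j\|^2+\Big(\sum_{k\le j}2^{(k-j)/2}\beta_k\Big)^2\Big)\Big].
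\]
Summing over all words and using Young's convolution inequality, we obtain
\begin{equation}\label{eq:square}
\sum_v\|\Gamma_v\|_*^2\lesssim\E\sum_{j=1}^J\big(\|G_j-\bar G_j\|^2+\beta_j^2\big).
\end{equation}

The last step is a square function estimate of the type due to Dorronsoro~\cite{dorronsoro}, which we prove directly. Only the values of the bank on $[-1,2]$ matter, so we may assume $q'=0$ elsewhere. Then $\int\|q'\|^2\le3$. Fix $\varepsilon$ and let $s$ vary. Each of $G_j$ and $\bar G_j$ has the form $\int q'(\lambda_s(\varepsilon)+t)\,d\varrho(t)$. Here $\varrho$ does not depend on $s$, and it is a mixture of uniform distributions on intervals of length $2r_j$ inside $[-3r_j,3r_j]$. Its Fourier transform satisfies
\[
|\hat\varrho(\xi)-1|\le3r_j|\xi|,\qquad|\hat\varrho(\xi)|\le(r_j|\xi|)^{-1}.
\]
Thus $G_j-\bar G_j$, and $\bar G_j-\bar G_{j-1}$ for $j\ge2$, are obtained from $q'$ by Fourier multipliers of size $\lesssim\min\{r_j|\xi|,(r_j|\xi|)^{-1}\}$. The squares of these bounds have a sum over $j$ that is bounded uniformly in $\xi$ and $J$. Also $\beta_1\le1$. By Plancherel's theorem, applied to each component of $q'$, the right side of~\eqref{eq:square} has integral $\lesssim1$ over $s\in[0,1]$. Together with~\eqref{eq:orth} this proves~\eqref{eq:avg}.
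\end{proof}

Corollary~\ref{cor:class} and Theorem~\ref{thm:sharp} determine the largest possible advantage of depth up to an absolute constant. We add some comments on their scope.

\begin{itemize}
\item Theorem~\ref{thm:pair} gives more than a stability inequality in operator norm. Take $\mu=(1-\epsilon^2)\delta_0+\epsilon^2\delta_1$ and $\nu=(1-\epsilon^2)\delta_0+\epsilon^2\delta_{1+\epsilon}$. Moving one eigenvalue and using~\eqref{eq:easy} shows that $D\le\epsilon^2$, so margins are $\lesssim\epsilon^2$ in large dimension. Yet all realizations satisfy $\|x-x'\|+2\|S-S'\|\ge\epsilon$. Indeed, if $u$ is the unit vector along $E_1x$, then $\langle u,x\rangle=\epsilon$, while pairing $(S-S')u$ with the two spectral components of $x'$ gives $|\langle u,x'\rangle|\le2\|S-S'\|$.

\item The difficult representations are typical ones. The random inputs in~\eqref{eq:rms} do not depend on the network, and the subspaces $\mathcal M_m$ can be rotated arbitrarily. The bound therefore also holds in mean square for a coupling of inputs whose eigenbases are uniformly distributed.

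\item The results hold for complex signals and Hermitian shifts as well. For the upper bounds, restrict to real inputs and treat each complex feature as two real ones. The constructions need no change.

\item On a particular representation a network can do better. For time signals, the modulus turns the interference of two high tones into a low one~\cite{anden}. This uses a relation between the eigenvectors and the pointwise product, which the algebra of filters does not record.

\item All layers here use the same shift, with arbitrary multiplicities. A layer whose shift is independent of $S$ can be absorbed in $\sigma_\ell$, but shifts obtained by coarsening $S$ are not covered. The gate in Theorem~\ref{thm:sharp} meets the Lipschitz hypothesis of~\cite{source}, but it is not pointwise. We do not claim that the term $K/\sqrt n$ is optimal.
\end{itemize}

\section{Conclusions}\label{sec:conc}

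We compared AlgNNs and linear filter banks with the same stability constants, requiring selectivity to hold over all self-adjoint representations of an algebra with one generator. In large dimension, depth and nonlinearity improve the separation of two power spectra by at most a constant factor. For classes of spectra they can help by letting the input choose the filter, and the largest possible gain has the order of the logarithm of the inverse margin. Any larger advantage of these networks in separating power spectra has to come from properties of the particular representation.

\end{document}
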